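# The Price of Optimal Regret: Lower Bounds for Total-Cost Learning in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum, Even-Dar and Ligett showed that when infinitesimal agents in a routing game minimize regret, most daily flows are near equilibrium. Regret $O(\sqrt T)$ over $T$ days bounds the equilibrium gap of a typical day by about $T^{-1/4}$. We ask whether the standard algorithms can really be this slow.

We consider agents who each have two paths and share a *total-cost rule*: a monotone, unbiased response to the difference between the paths' total past costs, which may change arbitrarily with the date. Hedge and Follow the Perturbed Leader, with learning rates set in advance, are examples. For every such rule with regret $O(\sqrt T)$ and every large $T$, we construct a network with linear latencies and $O(\log T)$ edges in which a constant fraction of the days have gap $\Omega(T^{-1/4})$. Slightly more regret removes the obstacle, and we determine the exponent of the trade-off. With regret $\sqrt{cT\ln T}$, the best worst-case root-mean-square gap of a total-cost rule, over two-path games of bounded slope, is
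$$T^{-\min\{1/4+2c,\;1/2\}+o(1)}.$$
We also give linear single-commodity networks in which Hedge, with its usual tuning, needs a horizon of $\tilde\Omega(\varepsilon^{-4})$ to produce even one day with gap at most $\varepsilon$.

**Key words and phrases:** regret minimization, Nash equilibria, routing games, lower bounds

## 1 Introduction

Many regret-minimizing algorithms keep one number for each action, its total cost so far, and favor actions with small totals. Hedge [9] and the algorithm of Kalai and Vempala [11] work this way. They are well suited to routing, since path totals can be recovered from edge totals.

Blum, Even-Dar and Ligett [2] studied what happens when a whole population minimizes regret. They measure a flow by its *gap*, the average amount an agent could save by moving to a cheapest path. Suppose regret is $O(\sqrt T)$, and ignore factors polynomial in the slopes and the network size. For linear latencies, their time-average flow has gap $\varepsilon$ after $\varepsilon^{-2}$ days. Their guarantees for the daily flows are much weaker. Their estimates give a typical day gap $\varepsilon$ at $T\approx\varepsilon^{-4}$, and their Theorem 5.1 covers all but an $\varepsilon$ fraction of the days at $T\approx\varepsilon^{-8}$. They leave the tightness of their daily bounds open.

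**Our Contribution.** We determine how far the dependence on $T$ can be improved when agents with two paths all use one total-cost rule (Definition 2.1). Write the rule's worst-case regret bound as $\rho\sqrt T$, where $\rho\ge1$.

- For $\rho$ up to about $\sqrt{(\ln T)/8}$, every such rule has a linear network in which a fraction $e^{-4\rho^2-O(\rho)}$ of the days have gap at least $T^{-1/4}/\mathrm{poly}(\rho)$ (Theorem 4.1). This is our main result.
- The constant $4$ in the exponent is optimal (Theorem 3.1). Thus the best root-mean-square gap is $T^{-1/4+o(1)}$ at regret $O(\sqrt T)$, and reaches $T^{-1/2+o(1)}$ at regret $\sqrt{(T\ln T)/8}$ (Corollary 4.7).
- For Hedge with a small fixed learning rate, we prove a lower bound on *every* day in a single-commodity network (Theorem 5.1). With the usual tuning, the exponent $8$ above can be lowered to $6$ and no further (Corollary 5.2).

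Our networks depend on the horizon or the target accuracy, and those of Theorem 4.1 also depend on the rule. The unspecified constants are large, and we have not optimized them.

### 1.1 Regret and memory

To hold an uneven split between two paths, Hedge needs their totals to differ by about $\sqrt T$. We build a *lever*, a chain of player types each of which doubles this difference. It leaves one path with a total that is too high by about $T^{3/4}$. That path can then be the better one by $T^{-1/4}$ for $\Omega(T)$ days while most agents avoid it.

We show that a rule can escape every lever only by responding, roughly, to *average* costs, so that its learning rate falls like $1/t$. Doing so while $t$ grows by a factor $e^\Lambda$ costs regret about $\frac12\sqrt{\Lambda T}$. A budget of $\rho\sqrt T$ therefore allows $\Lambda\approx4\rho^2$.

### 1.2 Related work

Krichene, Drighès and Bayen [12] prove convergence of the daily flows for discounted Hedge. Chen and Lu [6] give rates for mirror descent. They bound the potential and lose a square root in passing to approximate equilibrium. Section 5 shows that this loss is real for Hedge. The accelerated rates of Vu, Antonakopoulos and Mertikopoulos [16] concern the potential.

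Our class of rules is essentially the monotone mean-based class of Muthukumar, Phade and Sahai [14]. They show that optimal regret prevents almost-sure convergence in $2\times2$ competitive games, because of sampling noise (see [7] for non-monotone rules). Our setting has no noise, and the question is the rate. Even-Dar, Kearns, Mansour and Wortman [8] study the related "difference algorithms" and trade regret to the best expert against regret to the average. Our oscillating adversary adapts an idea used there.

Slow convergence caused by stale totals is known in zero-sum games, by Cai et al. [3, 4], and in finite games with nonconvex potentials, by Anagnostides et al. [1]. Our potentials are convex quadratics, and our main bound covers every preset learning-rate schedule. Some restriction on the algorithm is needed: in smooth monotone games, Cai and Zheng [5] combine $O(\sqrt T)$ regret with fast convergence, using a method outside our class.

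Lin et al. [13] exhibit exponential amplification of equilibrium latencies in multicommodity networks, a static relative of our lever. The zigzag in Section 5 resembles Roughgarden's Braess graphs [15]. The algorithm of Section 3 is a form of smooth fictitious play [10], and its analysis follows regularized dual averaging [17].

## 2 Preliminaries

### 2.1 Nonatomic congestion games

We use the model of [2]. Type $i$ has mass $a_i$, with $\sum_i a_i=1$, and a finite set of paths. A profile $x$ gives a distribution $x_i$ on the paths of each type and induces edge flows $f_e$. The edge latencies $\ell_e:[0,1]\to[0,1]$ are non-decreasing, and $\ell_i(x)$ is the vector of path costs for type $i$. Define
$$g(x)=\sum_i a_i\Big(\langle\ell_i(x),x_i\rangle-\min_P\ell_{i,P}(x)\Big).$$
In the terminology of [2], $x$ is average-$\varepsilon$-Nash when $g(x)\le\varepsilon$.

Let $L\ge1$ bound the sum of the maximum slopes along any path. The potential $\Phi(x)=\sum_e\int_0^{f_e}\ell_e$ satisfies
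$$0\le\Phi(x')-\Phi(x)-\sum_i a_i\langle\ell_i(x),x_i'-x_i\rangle\le\frac L2\sum_i a_i\|x_i'-x_i\|_1^2.\tag{2.1}$$
Indeed, if $s_e$ is the maximum slope of $\ell_e$, the middle expression is at most $\frac12\sum_e s_e(f_e'-f_e)^2$. By the triangle inequality this is at most $\frac L2(\sum_i a_i\|x_i'-x_i\|_1)^2$, and Jensen's inequality finishes the bound.

Days are numbered $t=0,\dots,T-1$, and intervals of days consist of integers. Agents see the costs of all their paths. The fraction of a type on a path equals the probability that its algorithm assigns to that path. In Sections 3 and 4, all *path* costs lie in $[0,1]$.

### 2.2 Total-cost rules

For an agent with two paths, let $D^t$ be the total cost of the first minus that of the second, over the days before $t$.

**Definition 2.1.** A *total-cost rule* is a sequence of non-increasing functions $F_0,\dots,F_{T-1}:\mathbb R\to[0,1]$ with $F_t(0)=1/2$. On day $t$ it takes the first path with probability $F_t(D^t)$. It has *regret at most $R$* if, on every sequence of path costs in $[0,1]$, its expected total cost exceeds that of each path by at most $R$.

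The functions may depend on $T$ and need not be continuous. Hedge has $F_t(D)=1/(1+e^{\eta_tD})$. The class also contains Follow the Regularized Leader with a symmetric regularizer and preset rates, and the Kalai–Vempala algorithm run on two disjoint paths of equal length.

Comparison with the second path shows that regret at most $R$ implies
$$\sum_{t<T}F_t(D^t)(D^{t+1}-D^t)\le R\quad\text{whenever } D^0=0 \text{ and } |D^{t+1}-D^t|\le1.\tag{2.2}$$

## 3 Total-cost rules: Trading regret for convergence

We start with the upper bound, which identifies the constant that the lower bound must match.

**Theorem 3.1.** *Let $\rho,L\ge1$ and $\sqrt T\ge5\rho L$. There is a total-cost rule with regret at most $\rho\sqrt T$ such that, when all agents use it in a game with two paths per type, path costs in $[0,1]$ and slope bound $L$,*
$$\sum_{t<T}g(x^t)^2\le24L\rho\,e^{-4\rho^2}\sqrt T+8L^2+\rho^2+1.$$

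*Proof.* For a distribution $(p,1-p)$ let $h=2(p-1/2)^2$. This function is $1$-strongly convex in $\|\cdot\|_1$ and has range $[0,1/2]$. Put
$$\kappa=\rho/\sqrt T,\qquad w=\max\{L,\,3\rho e^{-4\rho^2}\sqrt T\}.$$
An agent facing cost vectors $\ell^0,\ell^1,\dots$ plays the minimizer $x^t$ of
$$\Psi_t(x)=\sum_{t'<t}\langle\ell^{t'},x\rangle+(w+\kappa t)h(x).$$
This is the rule $F_t(D)=\frac12-\frac{D}{4(w+\kappa t)}$, clipped to $[0,1]$.

Strong convexity gives
$$\Psi_{t+1}(x^{t+1})\ge\Psi_t(x^t)+\tfrac{w+\kappa t}2\|x^{t+1}-x^t\|_1^2+\langle\ell^t,x^{t+1}\rangle+\kappa h(x^{t+1}).$$
Summing and using $\Psi_T(x^T)\le\Psi_T(x)$, we obtain for every $x$
$$\sum_{t<T}\Big[\langle\ell^t,x^{t+1}-x\rangle+\tfrac{w+\kappa t}2\|x^{t+1}-x^t\|_1^2+\kappa h(x^{t+1})-\kappa h(x)\Big]\le\frac w2.\tag{3.1}$$
Since costs lie in $[0,1]$,
$$\langle\ell^t,x^t-x^{t+1}\rangle\le\tfrac12\|x^{t+1}-x^t\|_1\le\tfrac{w+\kappa t}2\|x^{t+1}-x^t\|_1^2+\tfrac1{8(w+\kappa t)}.$$
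We have $\ln(1+\kappa T/w)\le4\rho^2-1$ and $5\rho w\le\sqrt T$, so the regret is at most
$$\frac{w+\kappa T}2+\frac1{8w}+\frac{\ln(1+\kappa T/w)}{8\kappa}\le\rho\sqrt T-\frac{\sqrt T}{8\rho}+\frac{5w}8\le\rho\sqrt T.$$

Now let $\Phi_\kappa(x)=\Phi(x)+\kappa\sum_i a_ih(x_i)$. Averaging (3.1) over types, and using (2.1) and $w\ge L$, gives
$$\sum_{t=1}^T\big(\Phi_\kappa(x^t)-\min\Phi_\kappa\big)\le w/2.$$
Moving a fraction $\alpha$ of each type to a cheapest path lowers $\Phi_\kappa$ by at least $\alpha(g-\kappa/2)-2L\alpha^2$. Optimizing over $\alpha$ yields $(g-\kappa/2)_+^2\le8L(\Phi_\kappa-\min\Phi_\kappa)$. Hence $\sum_{t<T}g(x^t)^2\le1+8Lw+\kappa^2T/2$. □

## 4 Total-cost rules: A matching lower bound

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $\rho\ge1$ satisfy $4\rho^2+c_0\rho\le\frac12\ln T$. For every total-cost rule with regret at most $\rho\sqrt T$, there is a network routing game in which, when all agents use the rule, at least $Te^{-4\rho^2-c_0\rho}$ days have*
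$$g(x^t)>\frac{T^{-1/4}}{c_0\,\rho^{c_0}}.$$
*The network has $O(\log T)$ edges. Each latency is constant or equal to the load. Each type has exactly two paths, which are edge-disjoint and have four edges each. Path costs lie in $[0,1]$, and $L=2$.*

Increasing $\rho$ weakens the regret assumption. After enlarging $c_0$, it therefore suffices to treat $\rho$ larger than a sufficiently large absolute constant, and we use this without further comment. Set
$$\delta=\rho^{-4},\qquad\sigma=T^{-1/4},\qquad R=\rho\sqrt T=\rho\sigma^2T.$$
The hypothesis gives $\sigma\le e^{-2\rho^2}\le\delta^{40}$. Call a day *bad* if its gap exceeds $\delta^{34}\sigma$.

### 4.1 The lever

A *lever game* has parameters $k\ge1$, $\theta\in(0,1/2]$ and $\pi\in(0,1]$. Put $K=2^k$, $a_j=2^{-j}/8$ and $b=\delta^{17}$.

There are $k$ vertex-disjoint *roads*. Each consists of two consecutive edges with latency equal to the load. The types are as follows.

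- Each level $j=1,\dots,k$ has two types of mass $a_j$, one for each edge of road $j$. The first path of a type uses its own edge of road $j$. Its second path uses all of road $j-1$, or no road if $j=1$.
- The *target* type has mass $b$. Its first path uses all of road $k$, and its second uses no road.
- The remaining mass forms a separate type whose two paths cost zero.

Every type has its own source and sink, joined to the relevant road vertices by private directed edges of constant latency. Sources have no incoming edges and sinks have no outgoing edges, so no other paths arise. We subdivide private edges so that every path has four edges.

Put $\phi_0=0$, $\phi_j=a_j$ for $1\le j<k$, and $\phi_k=\pi a_k$. At level $j$, the private edges cost $2\phi_{j-1}+\theta$ in total on the first path and $\phi_j$ on the second. For the target they cost $0$ and $2\phi_k$. All path costs lie in $[0,1]$.

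By symmetry, the two types at level $j$ have the same difference $D_j^t$ and the same probability $p_j^t=F_t(D_j^t)$. Write $Z^t$ and $q^t=F_t(Z^t)$ for the target's difference and probability. The load on each edge of road $j$ is $\phi_j+u_j^t$, where
$$u_j^t=a_j(p_j^t-p_{j+1}^t)\quad(j<k),\qquad u_k^t=a_k(p_k^t-\pi)+bq^t.$$
Let $\lambda_j^t=2^{-j}\sum_{t'<t}u_j^{t'}$ and $\lambda_0^t=0$. The daily cost difference is $u_j^t-2u_{j-1}^t+\theta$ at level $j$ (with $u_0^t=0$), and $2u_k^t$ for the target. Therefore
$$D_j^t=2^j(\lambda_j^t-\lambda_{j-1}^t)+\theta t,\qquad Z^t=2K\lambda_k^t.\tag{4.1}$$
For $Q^t=8\sum_{j=1}^k4^j\lambda_j^t$, the increments telescope over the levels:
$$Q^{t+1}-Q^t=p_1^t-\pi+8bKq^t.\tag{4.2}$$

Our first lemma is a maximum principle that needs no continuity of the $F_t$. Let
$$\beta_j(\mu)=(1-2^{-j})\mu+(1-4^{-j})/4,$$
and let $\mu_t$ be the least $\mu\ge0$ such that $\lambda_k^{t'}\le\beta_k(\mu)$ for all $t'\le t$.

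**Lemma 4.2.** *If $4bK\ge\pi$, then $-1/4\le\lambda_j^t\le\beta_j(\mu_t)$ for all $j$ and $t$. Consequently, for all $t$ and $t'$,*
$$Q^t-Q^{t'}\le11K^2(\mu_t+1/2).\tag{4.3}$$

*Proof.* We show $-\beta_j(0)\le\lambda_j^t\le\beta_j(\mu_t)$ by induction on $t$.

Let $1\le j<k$. In one day, $\lambda_j$ changes by at most $4^{-j}/8$. It rises only if $D_j<D_{j+1}$, which by (4.1) means $\lambda_j<(\lambda_{j-1}+2\lambda_{j+1})/3$. It falls only under the reverse inequality. Both bounds are therefore preserved, because
$$\beta_j(\mu)=\frac{\beta_{j-1}(\mu)+2\beta_{j+1}(\mu)}3+\frac{4^{-j}}8.$$

For $j=k$, the upper bound holds by definition. If $\lambda_k\le0$, then $q\ge1/2$ and so $u_k\ge0$. If $\lambda_k>0$, it falls by at most $4^{-k}/8\le\beta_k(0)$.

Finally, (4.3) follows from $8\sum_j4^j\le11K^2$. □

### 4.2 When the lever produces bad days

In the next lemma, conditions (c) and (d) say that the response to an average difference $\theta$ is below $\pi$ late and above $\pi$ earlier. Conditions (a) and (b) limit the use of paths with very large totals.

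**Lemma 4.3.** *Let $\delta^{-11}\sqrt T\le\tau\le T$, and let $J=[t_1,\tau)$ with $t_1$ an integer. Let $0<\theta<\delta^5\sigma$ and $\pi\le1$ satisfy $\delta\sigma^2\le\pi\theta\le\sigma^2/\delta$. Put $B=\delta^{16}\sigma\tau$, and suppose that*

- *(a)* $\sum_{t<\tau}F_t(B)\le\delta^{-17}\sigma\tau$;
- *(b)* $\sum_{t<t_1}F_t(\delta^{-5}\theta\tau)\le\delta^3\pi\tau$;
- *(c)* $\sum_{t\in J}\big(F_t(\theta t-1)-\pi\big)\le-\delta^2\pi\tau$;
- *(d)* $\sum_{t\in I}\big(F_t(\theta t+\delta^9\theta\tau)-\pi\big)>\delta^9\pi\tau$ *for some interval* $I\subseteq[0,t_1)$.

*Then some lever game with $k\le\log_2T$ has at least $\delta^{23}\tau$ bad days.*

*Proof.* Use the given $\theta$ and $\pi$, and choose $k\ge1$ with $\delta^5\sigma\le K\theta<2\delta^5\sigma$. Since $\theta\ge\delta\sigma^2$, we have $K\le T$. The hypotheses also give
$$\delta^{10}\theta\tau\ge1,\qquad K^2\theta\le4\delta^9\pi,\qquad\frac\pi K\le\frac\sigma{\delta^6},\qquad8bK\sum_{t<\tau}F_t(B)\le\delta^3\pi\tau.\tag{4.4}$$
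In particular $4bK\ge\pi$, so Lemma 4.2 applies.

*Step 1: $Z$ reaches $2B$ by day $t_1$.* Put $\Gamma=\delta^{10}\theta\tau\ge1$, and suppose $\mu_{t_1}\le\Gamma$. Then for $t\le t_1$,
$$D_1^t\le\theta t+2\Gamma+1/2\le\theta t+\delta^9\theta\tau.$$
By (4.2) and (d), $Q$ rises by more than $\delta^9\pi\tau$ over $I$. But (4.3) and (4.4) bound this rise by $17K^2\Gamma\le68\delta^{19}\pi\tau$, a contradiction. So some $t^*\le t_1$ has $\lambda_k^{t^*}>\beta_k(\Gamma)\ge\Gamma/2$. Hence $Z^{t^*}>K\Gamma\ge2B$.

*Step 2: $Q^{t_1}$ is not too large.* Consider a day with $\mu_{t+1}>\mu_t$. Then $\lambda_k^{t+1}=\beta_k(\mu_{t+1})$, so
$$\mu_{t+1}-\mu_t\le2(\lambda_k^{t+1}-\lambda_k^t)\le\frac{p_k^t+8bKq^t}{4K^2}\le1.$$
Also $\lambda_k^t\ge\beta_k(\mu_t)-1/K$, because $u_k^t\le1$. Lemma 4.2 and (4.1) then give
$$D_k^t\ge\mu_t-1,\qquad Z^t\ge K(\mu_t-1).$$
If in addition $\mu_t\ge\delta^{-5}\theta\tau+1$, it follows that $p_k^t\le F_t(\delta^{-5}\theta\tau)$ and $q^t\le F_t(B)$. Summing the increments of $\mu$ with (b) and (4.4) yields
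$$\mu_{t_1}\le\delta^{-5}\theta\tau+2+\frac{\delta^3\pi\tau}{2K^2}.$$
By (4.3) and (4.4), every $t'$ therefore satisfies
$$Q^{t_1}-Q^{t'}\le(88\delta^4+5.5\,\delta^3)\pi\tau\le6\delta^3\pi\tau.$$

*Step 3: $Z$ is below $B$ on some day of $J$.* Lemma 4.2 gives $D_1^t\ge\theta t-1$. If $Z^t\ge B$ throughout $J$, then (4.2), (c) and (4.4) show that $Q$ falls by at least $(\delta^2-\delta^3)\pi\tau$ over $J$. This contradicts Step 2.

*Step 4: counting bad days.* Let $t^{**}$ be the first day after $t^*$ with $Z^{t^{**}}<B$. On each day of $[t^*,t^{**})$ we have $Z^t>0$, so at least half of the target takes its second path. Its first path is cheaper by
$$Z^t-Z^{t+1}=-2u_k^t\le\frac\pi{4K}\le\frac\sigma{\delta^6}.$$
These differences sum to more than $B$, and those below $B/(2\tau)$ contribute at most $B/2$. So at least $B\delta^6/(2\sigma)=\delta^{22}\tau/2$ days have a difference of $B/(2\tau)$ or more. Each such day has gap at least $bB/(4\tau)=\delta^{33}\sigma/4$, and is bad. □

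### 4.3 Consequences of low regret

Let $J_0$ consist of the last $\lceil\delta T\rceil$ days. We summarize the rule's final behavior by
$$G(z)=\frac1{|J_0|}\sum_{t\in J_0}F_t(zT),\qquad z_0=\delta^6\sigma,\qquad A=\int_0^{z_0}G(z)\,dz.$$

**Lemma 4.4.** *For $0<D\le T$, we have $\sum_{t<T}F_t(D)\le2RT/D$.*

*Proof.* Split the days into at most $2T/D$ intervals, each of at most $\lfloor D\rfloor+1$ days. For each interval, apply (2.2) to the sequence that rises by $1$ on its days and is otherwise constant. □

**Lemma 4.5.** *We have $(1-\delta)AT\le R$. Moreover, for $0<\theta\le1/2$ and $1\le\tau'\le\tau''\le T/4$,*
$$R\ge\frac{(1-\theta)^2}{2\theta}\sum_{\tau'\le t<\tau''}\frac{1/2-F_t(\theta t-1)}t+(1-\delta)AT-\theta\tau''-1.$$

*Proof.* We apply (2.2) to random sequences and take expectations.

Let $W=\lceil z_0T\rceil\le\delta|J_0|$. Choose a day uniformly among the last $|J_0|+W$. Keep $D=0$ until then, and afterwards raise $D$ by $1$ each day. All terms of (2.2) are nonnegative, and their expected sum is at least
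$$\frac1{|J_0|+W}\sum_{t\in J_0}\sum_{j=0}^{W-1}F_t(j)\ge(1-\delta)AT.$$
This proves the first claim.

For the second, precede this final rise with an oscillation. Put $\alpha=1-\theta$. For $1\le t\le\lceil\tau''\rceil$, set $D^t=V\theta t-\alpha\xi_t$. Here $V$ is uniform on $[0,1]$, and $\xi_t$ alternates between $0$ and $1$ from an independent uniform start. All steps have size at most $1$.

For $1\le t<\tau''$, discard the nonnegative contribution of the drift $V\theta$. The expected term for day $t$ is then at least
$$\frac\alpha2\,\mathbb E\big[F_t(V\theta t-\alpha)-F_t(V\theta t)\big]=\frac\alpha{2\theta t}\left(\int_{-\alpha}^0F_t-\int_{\theta t-\alpha}^{\theta t}F_t\right).$$
This is nonnegative, and it is also at least $\alpha^2(1/2-F_t(\theta t-1))/(2\theta t)$.

Day $0$ contributes at least $-1$. Returning $D$ directly to zero contributes at least $-\theta\tau''$, and ends before the final rise can begin. □

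### 4.4 From late days to early days

Put $\tau_i=\delta^{4i}T$ and $\gamma=1+2\delta$. Let $r$ be the least integer with
$$\Lambda:=\ln(T/\tau_r)\ge4\rho^2+90\rho.$$
Then $\Lambda\le4\rho^2+91\rho$, $r+1\le\rho^2$ and $\gamma^{r+1}\le1+3\rho^{-2}$. For $c_0\ge92$ we also have $\tau_r\ge\delta^{-11}\sqrt T$.

For $z\in(0,z_0]$ and $i\le r+1$, define
$$\theta_i=\gamma^iz,\qquad\pi_i=\gamma^i\max\{G(z),\,\delta\sigma^2/z\}.$$
Monotonicity and Lemma 4.5 give $zG(z)\le A\le2\rho\sigma^2$. Therefore
$$\theta_i<\delta^5\sigma,\qquad\delta\sigma^2\le\pi_i\theta_i\le4\rho\sigma^2.\tag{4.5}$$

**Lemma 4.6.** *Suppose every lever game with $k\le\log_2T$ has fewer than $\delta^{23}\tau_r$ bad days. Then for $1\le i\le r$, every $z\in(0,z_0]$ and every interval $I\subseteq[0,\tau_i)$,*
$$\sum_{t\in I}\big(F_t(\theta_it+\delta^5\theta_i\tau_i)-\pi_i\big)\le\delta^5\pi_i\tau_i.\tag{4.6}$$

*Proof.* We use induction on $i$. The claim is trivial if $\pi_i>1$, so assume $\pi_i\le1$. Then $\theta_i\ge\delta\sigma^2$.

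A failure of (4.6) is condition (d) of Lemma 4.3 for $(\theta,\pi,\tau)=(\theta_i,\pi_i,\tau_{i-1})$. It therefore suffices to verify (a)–(c) for some $J=[t_1,\tau)$ with $t_1\ge\tau_i$.

For $i=1$, take $J=J_0$. Lemma 4.4 bounds the sum in (a) by $2\rho\delta^{-16}\sigma T$, and the sum in (b) by $2R\delta^5/\theta\le2\rho\delta^4\pi T$. Both bounds suffice. For $t\in J_0$ we have $\theta t-zT\ge\delta\theta T/2\ge1$. So the sum in (c) is at most $(G(z)-\pi)|J_0|\le-\delta^2\pi T$.

For $i>1$, take $t_1=\lceil\tau_i\rceil$ and apply the inductive hypothesis three times.

For (a), apply it to $[0,\tau)$ with $z'=\delta^{16}\sigma/4$ in place of $z$. The arguments of $F_t$ are then at most $B$. By (4.5), the sum in (a) is at most $2\tau\cdot4\rho\sigma^2/z'\le\delta^{-17}\sigma\tau$.

For (b), apply it to $[0,t_1)$. The sum is at most $\pi_{i-1}(t_1+\delta^5\tau)\le\delta^3\pi\tau$.

For (c), observe that every $t\ge\tau_i$ satisfies
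$$\theta_{i-1}(t+\delta^5\tau_{i-1})\le(1+\delta)\theta_{i-1}t\le\theta_it-1,\tag{4.7}$$
because $\delta\theta_{i-1}t\ge1$. Applying the hypothesis to $J$ bounds the sum in (c) by $\delta^5\pi\tau-\delta\pi|J|\le-\delta^2\pi\tau$. □

*Proof of Theorem 4.1.* We have $\delta^{23}\tau_r\ge Te^{-4\rho^2-92\rho}$. So it suffices to derive a contradiction from the hypothesis of Lemma 4.6.

Let $\omega=1/\rho$ and $\nu=8(A+\sigma^2)/(1-4\omega)^2$. Then $8\sigma^2\le\nu\le20\rho\sigma^2\le z_0$. Some $z\in[\omega\nu,(1/2-\omega)\nu]$ satisfies
$$G(z)\le1/2-\omega-z/\nu,$$
since otherwise integration would give $A\ge\nu(1-4\omega)^2/8>A$. Fix this $z$ and put $\theta=\theta_{r+1}$. For $i\le r$,
$$\pi_i\le(1+3\rho^{-2})\big(G(z)+\rho^{-3}\big)\le1/2-z/\nu.$$

Since $\delta z\tau_{r+1}\ge1$, inequality (4.7) holds for every index up to $r+1$. Combine it with (4.6). For $1\le i\le r$, every partial sum of
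$$F_t(\theta t-1)-(1/2-z/\nu)$$
over $[\tau_{i+1},\tau_i)$ is at most $\delta^5\tau_i=\delta\tau_{i+1}$. By summation by parts, the sum over that interval with weights $1/t$ is at most $\delta$.

Now add over $i$. We have $r\delta\le z/\nu$ and $\sum_{\tau_{r+1}\le t<\tau_1}1/t\ge\Lambda-1$, so
$$\sum_{\tau_{r+1}\le t<\tau_1}\frac{1/2-F_t(\theta t-1)}t\ge\frac z\nu(\Lambda-2).$$
Insert this in Lemma 4.5, together with the estimates
$$\frac{(1-\theta)^2z}\theta\ge1-8\omega,\qquad(1-\delta)A\ge(1-8\omega)\frac\nu8-\sigma^2,\qquad\theta\tau_1+1\le\sqrt T.$$
We obtain
$$(\rho+2)\sqrt T\ge(1-8\omega)\left(\frac{\Lambda-2}{2\nu}+\frac{\nu T}8\right)\ge\frac{1-8\omega}2\sqrt{(\Lambda-2)T}.$$
Hence $\Lambda\le2+4(\rho+11)^2<4\rho^2+90\rho$, contrary to the choice of $r$. □

**Corollary 4.7.** *Fix $c>0$ and $L\ge2$. Take the infimum over total-cost rules with regret at most $\sqrt{cT\ln T}$, and the supremum over games with two paths per type, path costs in $[0,1]$ and slope bound $L$. As $T\to\infty$,*
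$$\inf_{\text{rules}}\ \sup_{\text{games}}\ \Big(\frac1T\sum_{t<T}g(x^t)^2\Big)^{1/2}=T^{-\min\{1/4+2c,\;1/2\}+o(1)}.$$

*Proof.* Put $\rho^2=c\ln T$. Theorem 3.1 gives the upper bound, and Theorem 4.1 gives the lower bound for $c<1/8$. For $c\ge1/8$, use two parallel links of constant costs $0$ and $1$, where day $0$ already has gap $1/2$. □

The lever games are linear, so by Theorem 3.1 of [2] their time-average flow has gap at most $\rho/\sqrt T$. For constant $\rho$, a constant fraction of the daily flows are worse than this by a factor $\Omega(T^{1/4})$.

## 5 A single commodity: Bounds on every time step

We now turn to Hedge with a fixed rate $\eta$ and any number of paths. It gives each path probability proportional to $\exp(-\eta\cdot\text{total past cost})$. In this section, as in [2], only the edge latencies are required to lie in $[0,1]$.

**Theorem 5.1.** *There is a constant $c_1>0$ such that, for every large integer $d$, some single-commodity network has the following property. For every $0<\eta\le1/(2d)$ and every day $t\le4^d/\eta$, Hedge satisfies*
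$$g(x^t)\ge\frac{c_1}{\sqrt{2+\eta t}\,\ln(2+\eta t)}.$$
*Each latency is constant or equal to the load. The network has $O(2^d)$ edges and $2^{O(d^2)}$ paths, each of length $O(d^2)$.*

We use the standard mirror-descent inequality. For $\eta\le1/L$ and every flow $x$,
$$\eta\big(\Phi(x^{t+1})-\Phi(x)\big)\le\mathrm{KL}(x\|x^t)-\mathrm{KL}(x\|x^{t+1}).\tag{5.1}$$
It follows from (2.1) and Pinsker's inequality, since the right side equals $\eta\langle\ell(x^t),x^{t+1}-x\rangle+\mathrm{KL}(x^{t+1}\|x^t)$. Taking $x=x^t$ shows that $\Phi(x^t)$ is non-increasing.

*Proof.* We build one block for each $k$ with $k_0\le k\le d$, where $k_0$ is a large constant.

*The block.* Put $M=2^k$, $a=1/(3M-2)$ and $\theta=10^{-6}a/k^2$. Take a complete binary tree of depth $k$ directed away from the source, and another directed toward the sink. Tree edges have latency equal to the load, so $L=2k$.

Number the leaves of each tree $1,\dots,M$ from left to right. Join sink-side leaf $i$ to source-side leaves $i$ and $i+1\pmod M$ by edges of constant latency directed toward the sink. Call the resulting paths $P_i$ and $P_i'$.

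Let $x^\circ$ put mass $a$ on each $P_i$, mass $2a$ on each $P_i'$ with $i<M$, and nothing on $P_M'$. Under $x^\circ$, the tree costs of any two paths differ by at most $4ka$. We can therefore choose the constant latencies in $[0,1]$ so that all paths cost the same at $x^\circ$, except that $P_M'$ is cheaper by $\theta$.

For a flow $x$, let $w=x-x^\circ$ and $y=x(P_M')$. Let $u$ be the vector of changes in tree-edge loads, and put $v=\sqrt{2k}\,\|u\|_2/a$. Any signed sum of at most $2k$ distinct entries of $u$ has size at most $av$.

Let $X_i$ and $Y_i$ be the $w$-mass through the first $i$ leaves of the source and sink trees, respectively. Each is a sum of at most $k$ entries of $u$. We have $X_i-Y_{i-1}=w(P_i)+y$, and $Y_i-X_i=w(P_i')-y$ for $i<M$. Hence
$$|w(P_i)+y|\le av\quad(i\le M),\qquad|w(P_i')-y|\le av\quad(i<M).\tag{5.2}$$

*The path $P_M'$ is nearly abandoned.* Since $\Phi(x)-\Phi(x^\circ)=\frac12\|u\|_2^2-\theta y$, we may write
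$$\psi:=\frac{4k}{a^2}\big(\Phi(x)-\Phi(x^\circ)\big)=v^2-\frac{4\cdot10^{-6}}k\cdot\frac ya.$$
Let $\Delta=\lceil400k/(a^2\eta)\rceil$. Summing (5.1) gives
$$\psi_{t+\Delta}\le\mathrm{KL}(x^\circ\|x^t)/100.\tag{5.3}$$
The initial divergence is at most $\ln(4aM)\le1/2$, so $\psi_t\le1/200$ for $t\ge\Delta$. By (5.2), $y\le a(1+v)$, and so $v\le1/10$ on these days. Using (5.2) again, $x^t(P_i)\le1.1a$ for all $i$ and $x^t(P_i')\ge1.9a$ for $i<M$.

Every tree edge lies on equally many primed and unprimed paths. Thus the costs of the $P_i$ always sum to $\theta$ more than those of the $P_i'$, and
$$\prod_i x^t(P_i')=e^{\eta\theta t}\prod_i x^t(P_i).$$
For $\Delta\le t\le10k\Delta$ we have $\eta\theta t\le M/10$. Therefore
$$y\le1.1a\,(1.1/1.9)^{M-1}e^{M/10}\le a\zeta,\qquad\text{where }\zeta=e^{-M/3}.$$

*The other paths settle.* On the same days, every other path has mass at least $a/2$ and satisfies $|w(P)|\le a(v+\zeta)$. Bounding relative entropy by the $\chi^2$-divergence gives
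$$\mathrm{KL}(x^\circ\|x^t)\le y+4Ma(v+\zeta)^2\le2\psi_t+4\zeta.$$
With (5.3), this yields $\psi_{t+\Delta}\le\psi_t/50+\zeta/25$. Hence $v^2\le50^{-k}+\zeta$ throughout $[k\Delta,10k\Delta]$.

Each path cost is within $av$ of its value at $x^\circ$. So on every day of this window,
$$g(x^t)\ge(1-y)\theta-2av\ge\theta/2.$$
The window includes all $t$ with $401k^2/a^2\le\eta t\le4000k^2/a^2$. For these $t$, we have $\theta=\Omega\big(1/(\sqrt{\eta t}\,\ln(\eta t))\big)$.

*Combining the blocks.* Connect the blocks in series, together with a pair of parallel edges of constant costs $0$ and $1$. Hedge's distribution factors over the blocks, and their gaps add. The ranges of $\eta t$ for consecutive $k$ overlap, and the last extends past $4^d$. Before the first range, $\eta t$ is bounded by a constant, and the parallel pair contributes gap $1/(1+e^{\eta t})$. □

**Corollary 5.2.** *Consider Hedge with the usual tuning $\eta=\sqrt{(\ln N)/T}/n$, for $N$ paths of at most $n$ edges. For every small $\varepsilon$, there is a linear single-commodity network with $n,\ln N=O(\log^2(1/\varepsilon))$ in which:*

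- *even one average-$\varepsilon$-Nash day requires $T=\tilde\Omega(\varepsilon^{-4})$;*
- *a $1-\varepsilon$ fraction of such days requires $T=\tilde\Omega(\varepsilon^{-6})$.*

*Proof.* Take $d=\lceil\log_2(1/\varepsilon)\rceil$. Then $n\sim d^2$ and $\ln N\sim(d^2\ln2)/2$, so $\eta\le\min\{1/(2d),1/\sqrt T\}$ for $T\ge2$. By Theorem 5.1, every day before $\tilde\Omega(\sqrt T/\varepsilon^2)$ has gap above $\varepsilon$. Compare this number with $T$ and with $\varepsilon T$. □

Both exponents match the standard upper bound (cf. [6]). For $\eta\le1/L$, inequality (5.1) gives $\Phi(x^t)-\min\Phi\le(\ln N)/(\eta t)$. As in Section 3, a gap above $\varepsilon\le1$ forces $\Phi-\min\Phi>\varepsilon^2/(8L)$. So every day after $8L(\ln N)/(\eta\varepsilon^2)$ is average-$\varepsilon$-Nash.

## 6 Conclusions

The square-root loss between regret and the daily equilibrium gap occurs for every total-cost rule with $O(\sqrt T)$ regret, even in small linear networks. Within this class, the loss disappears at the price of a factor $\Theta(\sqrt{\log T})$ in regret, and Corollary 4.7 gives the exponent at each intermediate point.

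That exponent is exact for the root-mean-square gap. For the mean gap and $c<1/8$, our bounds place it between $1/4+2c$ and $\min\{1/4+4c,1/2\}$, and we do not know its value. We also do not know whether monotonicity can be dropped from Theorem 4.1.
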